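\documentclass[english]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cI}{\mathcal{I}}
\date{}

\begin{document}

\begin{center}
{\Large \textbf{Unbiased Multi-Index Particle Filtering, Uniformly in Time,\\[2pt] for Models with Fading Memory}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We consider the estimation of differences, mixed differences and derivatives of filters with respect to the model. The hidden process need only be simulated, and it may be infinite-dimensional. We assume that the log-potentials have all exponential moments. We also assume that the simulator, together with its relevant derivatives or differences, forgets its starting point in every $L^p$ at a common geometric rate. We construct random functions of the model parameter which are unbiased for the filter and for the log-likelihood increment, and which are as smooth as the simulator. Their expected cost and the variances of their derivatives are bounded uniformly in time. It follows that when the forward mixed differences of $2^k$ models have product order $\delta_1\cdots\delta_k$, the mixed difference of their filters can be estimated with mean square error $\mathcal{O}((\delta_1\cdots\delta_k)^2/N)$ at expected cost $\mathcal{O}(N)$. This holds for every $N$, uniformly in time, so filtering retains the full variance rate of multi-index Monte Carlo. It also follows, for regular stationary models, that maximizing a simulated log-likelihood with one frozen seed gives a $\sqrt T$-consistent, asymptotically normal estimator from $T$ observations, at expected cost $\mathcal{O}(T)$ per evaluation. The results concern rates: the constants in the construction are far too large for direct use.
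\\
\noindent\textbf{Key words}: Coupled Particle Filter, Multi-Index Monte Carlo, Unbiased Estimation, Simulated Maximum Likelihood.
\end{abstract}

\section{Introduction}

Many computations in state-space models compare filters that belong to nearby models. Multilevel Monte Carlo compares two discretizations, and a finite difference compares two parameter values. Multi-index Monte Carlo (MIMC) \cite{mimc} refines $k$ discretization parameters separately, and needs an alternating sum over $2^k$ models. Maximizing a simulated likelihood compares a continuum of models. Without observations, common random numbers solve all of these problems, because the output of a simulator is usually a smooth function of the model. With observations they do not. Resampling is discontinuous, and the importance weights that could replace it degenerate as time passes.

Jasra and Yu \cite{jy} asked whether a coupled particle filter (CPF) can keep the variance rate of the forward simulation uniformly in time. For two Euler discretizations with steps $\Delta_l$ and $2\Delta_l$ they proved a time-uniform $\mathcal{O}(\Delta_l)$ bound on the asymptotic variance of a maximally coupled filter, which needs transition densities. They proved almost the same bound for the Wasserstein coupling of \cite{wcpf}, which needs a scalar state. The index coupling of \cite{mlpf} has neither restriction, but its bounds have half the forward exponent and depend on the horizon. Later multilevel methods use antithetic paths \cite{amlpf} or entropic transport \cite{beh,zhao}. The first derivative of the filter can be estimated uniformly in time under strong mixing, using densities \cite{dds}.

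Less is known beyond first differences. The existing multi-index methods \cite{jlx,liang}, like the method of \cite{chada} for $k=1$, sample from one auxiliary target and correct by importance weights. They give product rates for a fixed horizon, but the weights accumulate in time. We know of no time-uniform product rate for $k\geq2$. The unbiased filters of \cite{jly,jmo} have finite variance but infinite expected cost. Continuous particle likelihoods are reviewed in \cite{kantas}; see also \cite{malik,dpf}. Their logarithms are biased, and the theory of the particle maximum likelihood estimator lets the number of particles grow with the number $T$ of observations \cite{olsson}. Even for independent data, the classical simulated likelihood needs many more than $\sqrt T$ draws per observation to be efficient \cite{gm}.

We treat these problems together, for models with fading memory. The assumptions concern only the forward simulation. The log-potentials must have all exponential moments. The simulator and its derivatives must forget their starting point in every $L^p$ at a common geometric rate. We do not assume transition densities, compactness, finite dimension, stability of the filter or weak observations. Under these assumptions we prove the following.
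\begin{itemize}
\item Theorem \ref{thm:main} gives unbiased estimators of the filter and of the log-likelihood increment that are $C^k$ functions of the model. Their expected cost and any prescribed moment of their derivatives are bounded uniformly in time.
\item Theorem \ref{thm:mixed} gives the forward variance rate $(\delta_1\cdots\delta_k)^2/N$ for mixed differences of filters, for every $k$ and $N$, uniformly in time.
\item Corollary \ref{cor:mimc} gives mean square error $\varepsilon^2$ at expected cost $\mathcal{O}(\varepsilon^{-2})$ per observation, uniformly in time, under the summability condition that gives this cost in forward MIMC.
\item Theorem \ref{thm:mle} gives a central limit theorem (CLT) for the simulated maximum likelihood estimator in regular stationary models. The number of draws per observation may be fixed. The estimator is efficient if that number tends to infinity, however slowly.
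\end{itemize}

The main difficulty is to estimate the effect of remote observations. This effect is small, but an estimate of it from independent samples does not have small variance. An estimate that sums over all paths through one array of particles is small for every seed, but it is a difference of ratios and is biased. We observe that the numerator of this difference is a $2\times2$ determinant in which all pairs of intersecting paths cancel. It is therefore exactly unbiased, up to a known factor, while remaining small for every seed. We call the resulting method the determinantal CPF (DCPF).

Several ingredients are known. The cancellation is the path-switching argument of \cite{km,gv}. Sums over all paths are used in the stochastic mesh \cite{mesh}, and independently simulated blocks are joined in \cite{dac,dsmc}. Our selection step is a form of multiple importance sampling \cite{veach}. Random truncation is taken from \cite{rg}, its antithetic form for functions of a mean from \cite{bg}, and its multi-index form from \cite{umimc}. The memory assumption is a version of geometric moment contraction \cite{wu}.

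The DCPF is not a coupling of bootstrap filters, and Remark \ref{rem:lower} shows that no such coupling satisfies Theorem \ref{thm:mixed}. It is not recursive: at each time it reads a random number of recent observations, with bounded mean. Our assumptions cover the example verified in \cite{jy}, but they do not contain the drift and minorization conditions of that paper.

Section \ref{sec:model} gives the models and assumptions, and Section \ref{sec:algo} the algorithm. Section \ref{sec:theory} states the main results and Section \ref{sec:appl} applies them. Section \ref{sec:summary} concludes. The proofs are in the appendix.

\section{Notation and Models}\label{sec:model}

\subsection{Notations}

The parameter set $\Theta\subset\mathbb{R}^d$ is a product of compact intervals with lengths in $(0,1]$. For a multi-index $\nu$, $\partial^\nu$ is the corresponding partial derivative in $\theta$. The $L^p$ norm of a random variable is $\|\cdot\|_p$, and $\Rightarrow$ denotes convergence in distribution. The superscript $\theta$ is often omitted. Except in Section \ref{sec:mle}, the observations are fixed and are absorbed into the model.

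\subsection{Models}

Let $\xi_0,\xi_1,\dots$ be independent random elements, called the noise. For $0\le s\le t$ and $\theta\in\Theta$, let $U^\theta_{s,t}$ and $\varphi^\theta_{s,t}$ be real measurable functions of $(\xi_s,\dots,\xi_t)$. They are the log-potential and the test function at time $t$, as returned by a simulator started at time $s$. The basic case is
$$
X_{s,s-1}=x^*,\qquad X_{s,t}=F_t^\theta(X_{s,t-1},\xi_t),\qquad U_{s,t}=\log G_t^\theta(X_{s,t}),\qquad \varphi_{s,t}=\varphi(X_{s,t}),
$$
where $G_t^\theta$ is the likelihood of the observation at time $t$. Define
$$
\gamma_n^\theta(\varphi)=\E\Big[\varphi^\theta_{0,n}\exp\sum_{t=0}^nU^\theta_{0,t}\Big],\qquad
\pi_n^\theta(\varphi)=\frac{\gamma_n^\theta(\varphi)}{\gamma_n^\theta(1)},\qquad
\ell_n^\theta=\log\frac{\gamma_n^\theta(1)}{\gamma_{n-1}^\theta(1)},
$$
with $\gamma_{-1}(1)=1$. Then $\pi_n$ is the filter and $\ell_n$ is the log-likelihood increment. The predictor is the case $G_n\equiv1$.

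Drawing $\xi_s,\dots,\xi_t$, or computing $(U^\theta_{s,i},\varphi^\theta_{s,i})_{s\le i\le t}$ from them for one $\theta$, costs $t-s+1$ simulator steps. An arithmetic operation or a uniform random number costs at most one step.

Fix $k\ge1$. We assume that there are $\rho\in(0,1)$ and constants $C_p\geq1$ such that the following hold for all $p\ge1$, $\theta\in\Theta$ and $0\le s'\le s\le t$.
\begin{itemize}
\item[({\bf A1})] $\E\exp\big(p\sum_{i=s}^t|U^\theta_{s',i}|\big)\le C_p^{\,t-s+1}$.
\item[({\bf A2})] For $V\in\{U,\varphi\}$, the map $\theta\mapsto V^\theta_{s,t}$ is $C^k$ for every value of the noise, and for $|\nu|\le k$
$$
\|\partial^\nu V^\theta_{s,t}\|_p\le C_p,\qquad \|\partial^\nu(V^\theta_{s,t}-V^\theta_{s',t})\|_p\le C_p\,\rho^{\,t-s}.
$$
\end{itemize}
(A1) holds if the potentials are bounded above and away from zero, uniformly. No relation between $\rho$ and the size of the potentials is required.

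By (A1), the chain rule and H\"older's inequality, $\varphi=e^{-U}$ satisfies (A2), and $1/\varphi$ is bounded in every $L^p$. Since $\ell_n=-\log\pi_n(e^{-U})$, both of our targets have the form $f(\pi_n(\varphi))$. In the \emph{filter case} $f(x)=x$. In the \emph{likelihood case} $f=-\log$ and $\varphi=e^{-U}$.

\subsection{Multi-Index Monte Carlo}

A \emph{cube} is a collection of models $(U^\alpha,\varphi^\alpha)$, $\alpha\in\{0,1\}^k$, driven by the same noise. Let $\Delta_i$ be the difference between the values at $\alpha_i=1$ and $\alpha_i=0$. For $S\subseteq\{1,\dots,k\}$ put $\Delta_S=\prod_{i\in S}\Delta_i$, and put $\Delta=\Delta_1\cdots\Delta_k$. Given $\delta_1,\dots,\delta_k\in(0,1]$, put $\delta_S=\prod_{i\in S}\delta_i$.
\begin{itemize}
\item[({\bf H})] Every model in the cube satisfies (A1). For $V\in\{U,\varphi\}$, every $S$ (including $S=\emptyset$), all values of the remaining coordinates, all $p\geq1$ and $0\le s'\le s\le t$,
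$$
\|\Delta_SV_{s,t}\|_p\le C_p\,\delta_S,\qquad \|\Delta_S(V_{s,t}-V_{s',t})\|_p\le C_p\,\delta_S\,\rho^{\,t-s}.
$$
\end{itemize}
Without observations, (H) gives the usual MIMC variance $\mathcal{O}((\delta_1\cdots\delta_k)^2/N)$. We embed a cube in the family on $\Theta=\prod_i[0,\delta_i]$ given by
\begin{equation}\label{eq:interp}
V^\theta=\sum_{\alpha\in\{0,1\}^k}\prod_{i=1}^k\Big(\frac{\theta_i}{\delta_i}\Big)^{\alpha_i}\Big(1-\frac{\theta_i}{\delta_i}\Big)^{1-\alpha_i}V^\alpha .
\end{equation}
Model $\alpha$ sits at the vertex $\theta(\alpha)=(\alpha_i\delta_i)_i$.

\section{Algorithms}\label{sec:algo}

Fix the time $n$. Add dummy noise at negative times, and set $U_{s,t}=0$ for $t<0$. For $s<0\le t$ set $U_{s,t}=U_{0,t}$ and $\varphi_{s,t}=\varphi_{0,t}$. The bounds in (A1--2) remain true.

The algorithm has three tuning constants: a moment order $q\ge2$, an integer $K\geq1$ and a number $\Lambda>0$. At level $l\ge0$ put
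$$
r=2^l,\qquad B_l=\lceil e^{5r}\rceil,\qquad M=\lceil e^{(2d+30)r}\rceil,\qquad L=\lceil e^{\Lambda r}\rceil .
$$
The exponents are chosen for convenience in the proofs. It is important that they do not depend on $K$.

\subsection{Truncated Models}

At level $l$, divide time into blocks of length $Kr$, counted backwards from $n$. Block $j\ge0$ starts at $s_j=n+1-(j+1)Kr$. Fix a smooth $\sigma:\mathbb{R}\to[-2,2]$, with bounded derivatives, such that $\sigma(x)=x$ on $[-1,1]$. Define
$$
H_j=\sum_{t\in\text{block }j}U_{s_j,t},\qquad I_j=\sum_{t\in\text{block }j}(U_{s_{j+1},t}-U_{s_j,t}),\qquad J_j=r\,\sigma(I_j/r).
$$
Thus $H_j$ depends on the noise in block $j$ only. The term $J_j$ depends on blocks $j$ and $j+1$, and $|J_j|\le2r$. The \emph{model $(l,B)$} is given by
$$
\cE=\sum_{j<B}H_j+\sum_{j<B-1}J_j,\qquad \phi=\varphi_{s_0,n},\qquad A=\E[\phi\,e^{\cE}],\qquad Z=\E[e^{\cE}].
$$
If $Kr\ge n+1$ then $\cE=\sum_{t=0}^nU_{0,t}$ and $\phi=\varphi_{0,n}$, so $A/Z=\pi_n(\varphi)$ exactly.

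We pass from $(l,B_l)$ to $(l+1,B_{l+1})$ in two moves:
$$
\text{extension: }(l,B_l)\to(l,2B_{l+1}),\qquad\qquad \text{refinement: }(l,2B_{l+1})\to(l+1,B_{l+1}).
$$
In either move, primes refer to the second model. We have
\begin{equation}\label{eq:increment}
f(A'/Z')-f(A/Z)=(A'Z-AZ')\,\psi(A,Z,A',Z'),
\end{equation}
where
$$
\psi=\frac1{ZZ'}\quad\text{(filter case)},\qquad \psi=-\int_0^1\frac{d\tau}{(1-\tau)AZ'+\tau A'Z}\quad\text{(likelihood case)}.
$$
The two factors in \eqref{eq:increment} will be estimated independently.

\subsection{Particles}

Let $\Theta_l\subset\Theta$ be a grid of at most $(2e^{r/K})^d$ points, such that each $\theta$ is within $e^{-r/K}$ of a grid point in every coordinate.

A \emph{particle} for a block is drawn as follows. Split the block into $K$ pieces of length $r$, and treat them independently. For a piece starting at time $s$, put $g^\beta=\exp\sum_{t=s}^{s+r-1}U^\beta_{s,t}$. Draw $L$ independent copies $y^1,\dots,y^L$ of the noise in the piece, and select $y^a$ with probability
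$$
\chi_a=\frac1{|\Theta_l|}\sum_{\beta\in\Theta_l}\frac{g^\beta(y^a)}{\sum_{a'=1}^Lg^\beta(y^{a'})}.
$$
The particle $x$ is the concatenation of the $K$ selected pieces. Its weight $w$ is the product of the $K$ corresponding numbers $1/(L\chi_a)$. Neither $x$ nor $w$ depends on $\theta$. If $h\ge0$ is a function of the noise $\xi$ in the block, then summing over the selected indices gives
\begin{equation}\label{eq:proper}
\E[w\,h(x)]=\E[h(\xi)],\qquad \E[h(x)]\le L^K\,\E[h(\xi)].
\end{equation}

A \emph{mesh} consists of $M$ particles $(x_j^i,w_j^i)$ for each of $B$ blocks, all independent. A \emph{path} $\mathbf i=(i_0,\dots,i_{B-1})$ chooses one particle from each block. Put
$$
\widehat Z=M^{-B}\sum_{\mathbf i}\Big(\prod_{j<B}w_j^{i_j}\Big)e^{\cE(\mathbf i)},\qquad
\widehat A=M^{-B}\sum_{\mathbf i}\Big(\prod_{j<B}w_j^{i_j}\Big)e^{\cE(\mathbf i)}\phi(x_0^{i_0}).
$$
By \eqref{eq:proper} these are unbiased for $Z$ and $A$. Only adjacent blocks interact, so they are computed by multiplying a vector successively by $B-1$ matrices of size $M\times M$.

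\subsection{Determinants}

For each move, one mesh gives an unbiased estimate $\widehat V=(\widehat A,\widehat Z,\widehat A',\widehat Z')$ of $(A,Z,A',Z')$.

For an extension, take a level $l$ mesh with $2B_{l+1}$ blocks. Compute $(\widehat A',\widehat Z')$ from all of them, and $(\widehat A,\widehat Z)$ from blocks $0,\dots,B_l-1$. Set
\begin{equation}\label{eq:Wext}
W=\Big(\frac M{M-1}\Big)^{B_l}\big(\widehat A'\widehat Z-\widehat A\widehat Z'\big).
\end{equation}

For a refinement, take a level $l+1$ mesh with $B_{l+1}$ blocks, and evaluate both models on it. The first model still has interactions between adjacent blocks only. Its one-block terms are $H_{2j}+H_{2j+1}+J_{2j}$ and its two-block terms are $J_{2j+1}$. With two independent meshes, labelled 1 and 2, set
\begin{equation}\label{eq:Wref}
W=(\widehat A_1'-\widehat A_1)\widehat Z_2-\widehat A_2(\widehat Z_1'-\widehat Z_1).
\end{equation}
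In both cases $\E[W]=A'Z-AZ'$; see Lemma \ref{lem:det}.

\subsection{The Estimator}

Let $a=(2q-1)/(2q-2)$. Draw $m\in\{1,2,4,\dots\}$ with probability $P(m)\propto m^{-a}$, and then $2m$ independent copies of $\widehat V$. Let $\overline V_1$ and $\overline V_2$ be the averages of the first and last $m$ copies. With a further copy $\widehat V_0$, set
\begin{equation}\label{eq:Psi}
\Psi=\psi(\widehat V_0)+\frac1{P(m)}\Big\{\psi\Big(\frac{\overline V_1+\overline V_2}2\Big)-\frac{\psi(\overline V_1)+\psi(\overline V_2)}2\Big\}.
\end{equation}
Let $\Psi_{\rm base}$ be the same construction for the function $(A,Z)\mapsto f(A/Z)$ and the model $(0,B_0)$.

Finally, draw a level $l$ with probability $P_l\propto\rho^{K2^l}$. The DCPF returns
\begin{equation}\label{eq:dcpf}
\Psi_{\rm base}+\frac1{P_l}\big(W_l^{\rm ext}\,\Psi_l^{\rm ext}+W_l^{\rm ref}\,\Psi_l^{\rm ref}\big),
\end{equation}
where, given $l$, the five random quantities are generated independently. We denote \eqref{eq:dcpf} by $\widehat\pi_n^\theta(\varphi)$ in the filter case and by $\widehat\ell_n^{\,\theta}$ in the likelihood case. The \emph{seed} is the collection of all random choices above. It does not depend on $\theta$.

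\section{Theoretical Results}\label{sec:theory}

\subsection{Smooth Unbiased Estimators}

The following result is proved in Appendix \ref{app:main}.

\begin{theorem}\label{thm:main}
Assume (A1--2) and let $q\ge2$. There are $K$, $\Lambda$ and $C<+\infty$, depending only on $k,d,q,\rho$ and $(C_p)$, such that the following hold for every $n\ge0$.
\begin{enumerate}
\item For every seed, $\widehat\pi_n^\theta(\varphi)$ and $\widehat\ell_n^{\,\theta}$ are $C^k$ functions of $\theta$. For every $\theta$,
$$
\E[\widehat\pi_n^\theta(\varphi)]=\pi_n^\theta(\varphi),\qquad \E[\widehat\ell_n^{\,\theta}]=\ell_n^\theta .
$$
\item For every $\theta$ and $|\nu|\le k$,
$$
\|\partial^\nu\widehat\pi_n^\theta(\varphi)\|_q+\|\partial^\nu\widehat\ell_n^{\,\theta}\|_q\le C .
$$
\item The cost of drawing the seed and evaluating either estimator at one point is bounded by a random variable that does not depend on the point and has mean at most $C$.
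\end{enumerate}
\end{theorem}

By part 2 and Fubini's theorem, the derivatives of the estimators are unbiased for the derivatives of the targets.

\subsection{Mixed Differences}

For a cube, apply the DCPF to the family \eqref{eq:interp}. Let $\widehat\Delta_n^N$ be the average of $N$ independent copies of
$$
\sum_{\alpha\in\{0,1\}^k}(-1)^{k-|\alpha|}\,\widehat\pi_n^{\theta(\alpha)}(\varphi),
$$
where the $2^k$ terms of one copy share a seed. The next two results are proved in Appendix \ref{app:mixed}.

\begin{theorem}\label{thm:mixed}
Assume (H). There is $C<+\infty$, depending only on $k,\rho$ and $(C_p)$, such that for all $n\ge0$ and $N\ge1$ the estimator $\widehat\Delta_n^N$ is unbiased for $\Delta\pi_n(\varphi)$, has expected cost at most $CN$, and satisfies
$$
\E\big[(\widehat\Delta_n^N-\Delta\pi_n(\varphi))^2\big]=\frac{\sigma_n^2}N,\qquad \sup_{n\geq0}\sigma_n^2\le C(\delta_1\cdots\delta_k)^2 .
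$$
Moreover $\sqrt N(\widehat\Delta_n^N-\Delta\pi_n(\varphi))\Rightarrow\mathcal{N}(0,\sigma_n^2)$ as $N\to\infty$. The same statements hold with $\ell_n$ in place of $\pi_n(\varphi)$.
\end{theorem}

Now consider a hierarchy of models indexed by $\alpha\in\{0,1,\dots\}^k$. The cube at $\alpha$ consists of the models obtained by lowering any subset of the non-zero coordinates of $\alpha$ by one. Suppose that all these cubes satisfy (H) with the same $\rho$ and $(C_p)$. Let $\delta_\alpha$ be the product of the $\delta_i$ for the cube at $\alpha$. Let $c_\alpha\ge1$ bound the actual cost of one simulator step for each model in that cube.

\begin{cor}\label{cor:mimc}
If $\sum_\alpha\delta_\alpha\sqrt{c_\alpha}<\infty$, then $\pi_n^\infty(\varphi)=\lim_{j\to\infty}\pi_n^{(j,\dots,j)}(\varphi)$ exists. It has an unbiased estimator whose variance and expected cost are bounded uniformly in $n$. Hence, for $\varepsilon\in(0,1)$, mean square error $\varepsilon^2$ is achieved at expected cost at most $C\varepsilon^{-2}$, with $C$ independent of $n$.
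\end{cor}

\begin{rem}\label{rem:lower}
No coupling of bootstrap filters satisfies the bound of Theorem \ref{thm:mixed}. Put $\delta=\delta_1\cdots\delta_k$ and let $\xi_0$ be a fair bit. Take $U^\alpha_{0,0}=\xi_0\log(1+\delta\alpha_1\cdots\alpha_k)$ and $\varphi_{0,1}=\xi_0$, and let all other terms vanish. Then (H) holds with constants independent of the $\delta_i$. Let $D$ be the mixed difference of the bootstrap estimates at time 1, with $N\ge2$ particles and any coupling. If $S$ is binomial with parameters $(N,1/2)$, then
$$
\E[D]=\E\Big[\frac{\delta S(N-S)}{N(N+\delta S)}\Big]\in\Big[\frac\delta{16},\frac\delta4\Big].
$$
Since $ND$ is an integer, $\E[D^2]\ge\E[D]/N$. The variance of $D$ is therefore at least $\delta/(32N)$ when $N\delta\le1/2$, whereas Theorem \ref{thm:mixed} gives $C\delta^2/N$.
\end{rem}

\section{Applications}\label{sec:appl}

\subsection{A General Result}

Let the state lie in a separable Banach space, and let
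$$
X_{s,s-1}=x^*,\quad X_{s,t}=F_t^\theta(X_{s,t-1},\xi_t),\quad U_{s,t}=u_t^\theta(X_{s,t-1},\xi_t),\quad\varphi_{s,t}=v_t^\theta(X_{s,t-1},\xi_t).
$$
The next result reduces (A1--2) to conditions on one time step. It is proved in Appendix \ref{app:appl}.

\begin{prop}\label{prop:contract}
Suppose that the following hold with constants independent of $t$ and $\theta$.
\begin{enumerate}
\item $F_t,u_t,v_t$ are $C^{k+1}$ in $(\theta,x)$. For some $m\geq0$ and every $p$, the norm of each derivative of order at most $k+1$, at any fixed $(\theta,x)$, is bounded in $L^p$ by $C_p'(1+\|x\|)^m$.
\item $\|D_xF_t^\theta\|\le\rho_0<1$ everywhere.
\item $\|F_t^\theta(0,\xi_t)\|\le\zeta_t^\theta$ and $|u_t^\theta(x,\xi_t)|\le C'\|x\|+\zeta_t^\theta$, where $\zeta_t^\theta$ is a function of $\xi_t$ and $\E[e^{p\zeta_t^\theta}]\le C_p'$ for every $p$.
\end{enumerate}
Then (A1--2) hold for any $\rho\in(\rho_0,1)$.
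\end{prop}

If a family on $\prod_i[0,\delta_i]$ satisfies (A1--2), then its vertices satisfy (H), because a mixed difference is the integral of a mixed derivative. So (H) can be checked by interpolating the maps $F^\alpha$ as in \eqref{eq:interp} and applying Proposition \ref{prop:contract}.

\subsection{Examples}

In the first three examples, $\log G_t$ and $\varphi$ are $C^{k+1}$. Their values at $0$ and their derivatives of orders $1,\dots,k+1$ are bounded uniformly in $t$. In the first two we take $u_t=\log G_t\circ F_t$ and $v_t=\varphi\circ F_t$.

\paragraph{A stochastic heat equation.} Consider $dX=\nabla^2X\,dt+d\mathcal{W}$ on $[0,1]^k$, with Dirichlet boundary conditions and $x^*=0$, observed at unit time intervals. Let $\mathcal{W}$ have independent coordinates in the sine basis $(e_m)_{m\in\mathbb{N}^k}$. Suppose that their standard deviations at time 1 are at most $\prod_im_i^{-s-1/2}$, where $s>1/2$.

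In $L^2([0,1]^k)$ the exact transition is $x\mapsto\mathcal{T}x+\xi_t$, where $\mathcal{T}e_m=e^{-\pi^2|m|^2}e_m$ and $\xi_t$ is Gaussian. Let $\Pi_\alpha$ project onto the modes with $m_i<2^{\alpha_i+1}$ for all $i$, and put $F^\alpha(x,\xi)=\Pi_\alpha(\mathcal{T}x+\xi)$. In the cube at $\alpha$, the operator $\Delta_S\Pi$ projects onto modes with $m_i\ge2^{\alpha_i}$ for $i\in S$. Therefore
$$
\|(\Delta_S\Pi)\mathcal{T}\|+\|(\Delta_S\Pi)\xi_t\|_p\le C_p'\prod_{i\in S}2^{-s\alpha_i}.
$$
Proposition \ref{prop:contract} gives (H) with $\delta_i=2^{-s\alpha_i}$. Suppose that $G_t$ and $\varphi$ can be evaluated in time proportional to the number of modes. Then $c_\alpha=\mathcal{O}(2^{|\alpha|})$ and $\sum_\alpha\delta_\alpha\sqrt{c_\alpha}<\infty$. By uniform integrability, $\pi_n^\infty$ is the filter of the equation itself. Corollary \ref{cor:mimc} gives the cost $\mathcal{O}(\varepsilon^{-2})$ uniformly in time, in every spatial dimension. Refining all directions together would require $s>k/2$ in the same calculation.

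\paragraph{The example of Jasra and Yu.} For $dX=-\frac32X\,dt+d\mathcal{W}$ on $\mathbb{R}$, the Euler scheme with step $\Delta_l=2^{-l}$ gives $F^l(x)=a_lx+\int_0^1\kappa_l(t)\,d\mathcal{W}_t$. Here $|a_l|\le1/2$ and
$$
|a_l-a_{l-1}|+\sup_t|\kappa_l(t)-\kappa_{l-1}(t)|\le C\Delta_l .
$$
The Bernoulli likelihood in \cite{jy} satisfies our conditions. Thus (H) holds with $k=1$ and $\delta_1=\Delta_l$. For smooth $\varphi$ the mean square error is $\mathcal{O}(\Delta_l^2/N)$, for all $N$ and $n$. The bound in \cite{jy}, which allows any bounded $\varphi$, is $\mathcal{O}(\Delta_l)$ for the asymptotic variance.

\paragraph{Signals that do not contract.} Let $X_t=\mathcal{T}X_{t-1}+b^\theta(X_{t-1})+\xi_t$ in a Euclidean space, where $\|\mathcal{T}\|<1$ and $\xi_t$ is standard Gaussian. Let $b$ be smooth in $(\theta,x)$ and bounded, with bounded derivatives of any size. Proposition \ref{prop:contract} applies after a change of measure, with
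$$
F(x,\xi)=\mathcal{T}x+\xi,\qquad u_t^\theta(x,\xi)=b^\theta(x)\cdot\xi-\tfrac12|b^\theta(x)|^2+\log G_t(\mathcal{T}x+\xi).
$$

\paragraph{Strongly mixing models.} Let the signal have transition densities $m_t^\theta$ with respect to a probability measure, and draw the $\xi_t$ from that measure. Put $U_{s,t}=\log m_t^\theta(\xi_{t-1},\xi_t)+\log G_t^\theta(\xi_t)$, with $x^*$ in place of $\xi_{t-1}$ when $t=s$, and put $\varphi_{s,t}=\varphi(\xi_t)$. If $\log m_t^\theta$ and $\log G_t^\theta$ are uniformly bounded in $C^k(\Theta)$, then (A1--2) hold for every bounded measurable $\varphi$.

\subsection{Simulated Maximum Likelihood}\label{sec:mle}

Now let the observations $(Y_t)$ be random and independent of the simulation noise. Put
$$
\cL_T(\theta)=\sum_{n<T}\ell_n^\theta,\qquad \cL_T^N(\theta)=\frac1N\sum_{i=1}^N\sum_{n<T}\widehat\ell_{n}^{\,\theta,i}.
$$
Given the data, the $NT$ seeds are independent. They are drawn once and then frozen. An evaluation of $\cL_T^N$ has expected cost $\mathcal{O}(NT)$. Let $\widehat\theta_T$ and $\widehat\theta_T^N$ be measurable maximizers of $\cL_T$ and $\cL_T^N$ over $\Theta$.
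\begin{itemize}
\item[({\bf B1})] The process $(Y_t)$ is stationary and ergodic, and the $\xi_t$ are identically distributed. The variable $U^\theta_{s,t}$ is a function of $(\theta,\xi_{s:t},Y_{s:t})$ that depends on $(s,t)$ only through $t-s$. (A1--2) hold with $k=3$ and with the same constants for all data sequences.
\item[({\bf B2})] There is an interior point $\theta_*$ such that $T^{-1}(\cL_T(\theta)-\cL_T(\theta_*))$ converges uniformly, in probability, to a continuous deterministic function whose only maximizer is $\theta_*$. There is a positive definite $\cI$ such that, whenever $\epsilon_T\to0$, $\sup_{|\theta-\theta_*|\le\epsilon_T}\|T^{-1}\nabla^2\cL_T(\theta)+\cI\|\to0$ in probability.
\end{itemize}
(B2) concerns the exact likelihood only. It is the usual regularity in maximum likelihood theory; see \cite{dmr}. The next result is proved in Appendix \ref{app:appl}.

\begin{theorem}\label{thm:mle}
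Assume (B1--2), and run the DCPF with $q>\max(d,2)$. There is a covariance matrix $\Sigma$ such that, for any sequence $N=N_T\ge1$, as $T\to\infty$,
$$
\sqrt{NT}\,(\widehat\theta_T^N-\widehat\theta_T)\Rightarrow\mathcal{N}_d(0,\cI^{-1}\Sigma\cI^{-1}).
$$
Suppose also that $\sqrt T(\widehat\theta_T-\theta_*)\Rightarrow\mathcal{N}_d(0,\cI^{-1})$. Then for every fixed $N\ge1$,
$$
\sqrt T\,(\widehat\theta_T^N-\theta_*)\Rightarrow\mathcal{N}_d\big(0,\;\cI^{-1}+N^{-1}\cI^{-1}\Sigma\cI^{-1}\big).
$$
If $N_T\to\infty$ at any rate, the limit is $\mathcal{N}_d(0,\cI^{-1})$.
\end{theorem}

\section{Summary}\label{sec:summary}

For models with fading memory and exponentially integrable log-potentials, conditioning on data loses no order of convergence. The filter and the log-likelihood increment have unbiased estimators that inherit the derivatives and mixed differences of the forward simulation, at bounded expected cost and uniformly in time.

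Three limitations remain. First, the mesh sizes were chosen to make the proof work, and a usable version of the method would need much smaller ones. Second, the common rate in (A2) excludes multiplicative noise that contracts only in low moments. Third, (A1) excludes quadratic log-potentials of a Gaussian state. The identity in Lemma \ref{lem:det} needs only integrability, so it is the moment bounds that would have to be extended.

\appendix

\section{Proof of the Main Theorem}\label{app:main}

We give the main proof first and the technical results afterwards. Throughout, $r=2^l$.

Constants $C$ may depend on $k,d,q,\rho,(C_p)$, on $K$, and on any moment order or auxiliary number in the statement at hand. They never depend on $n,\theta,l$ or $\Theta$. Constants $c$ are of the same kind but \emph{do not depend on $K$}. We write $x\lesssim y$ if $x\le Ce^{cr}y$.

We fix an integer $p\ge4$, depending only on $k$ and $q$, that is large enough for the uses of H\"older's inequality in Lemmata \ref{lem:W} and \ref{lem:Psi}. We then take $\Lambda=1+2\log(C_1C_{2p})$. The constant $K$ is chosen last.

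\begin{proof}[Proof of Theorem \ref{thm:main}]
For a given seed, \eqref{eq:dcpf} is a smooth function of finitely many $C^k$ functions of $\theta$, so it is $C^k$.

Let $D_l=W_l^{\rm ext}\Psi_l^{\rm ext}+W_l^{\rm ref}\Psi_l^{\rm ref}$. By the Leibniz rule, independence and Lemmata \ref{lem:W} and \ref{lem:Psi},
$$
\|\partial^\nu D_l\|_q\le Ce^{cr}\rho^{Kr},\qquad |\nu|\le k .
$$
A level $l$ mesh with $B$ blocks costs $\mathcal{O}(BML|\Theta_l|Kr)$ to draw and $\mathcal{O}(BM^2Kr)$ to evaluate. Since $a>1$, the number of meshes in \eqref{eq:Psi} has finite mean. So, after increasing $c$, the expected cost of $D_l$ is at most $Ce^{cr}$.

As $c$ does not depend on $K$, we may take $K$ so large that $e^{qc}\rho^K<1$. With $P_l\propto\rho^{Kr}$, the $q$th moment of each derivative of the second term in \eqref{eq:dcpf} is
$$
\sum_lP_l^{1-q}\|\partial^\nu D_l\|_q^q\le C\sum_l(e^{qc}\rho^K)^{2^l}\le C .
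$$
Its expected cost is at most $C\sum_l(e^c\rho^K)^{2^l}\le C$. Lemma \ref{lem:Psi} controls $\Psi_{\rm base}$. This proves parts 2 and 3.

Let $f_l$ be the value of $f(A/Z)$ for the model $(l,B_l)$. By \eqref{eq:increment} and Lemmata \ref{lem:det} and \ref{lem:Psi}, $\E[D_l]=f_{l+1}-f_l$ and $\E[\Psi_{\rm base}]=f_0$. The mean of \eqref{eq:dcpf} is therefore $\lim_lf_l$. This equals $f(\pi_n(\varphi))$, because the truncated model is exact once $K2^l\ge n+1$.
\end{proof}

\subsection{Cancellation of Intersecting Paths}

\begin{lem}\label{lem:det}
For both moves, $\E[W]=A'Z-AZ'$.
\end{lem}

\begin{proof}
For a refinement, independence gives $\E[W]=(A'-A)Z-A(Z'-Z)=A'Z-AZ'$.

For an extension, write $B=B_l$ and $B'=2B_{l+1}$. Let $\Omega(\mathbf i)$ be the summand of $M^B\widehat Z$ for a path $\mathbf i$ of length $B$. Let $\Omega'(\mathbf i')$ be the summand of $M^{B'}\widehat Z'$ for a path $\mathbf i'$ of length $B'$. Then
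$$
\widehat A'\widehat Z-\widehat A\widehat Z'=M^{-B-B'}\sum_{\mathbf i,\mathbf i'}\Omega(\mathbf i)\,\Omega'(\mathbf i')\big\{\phi(x_0^{i_0'})-\phi(x_0^{i_0})\big\}.
$$
Suppose that $i_j=i_j'$ for some $j<B$, and take the smallest such $j$. If $j=0$, the term vanishes. If $j>0$, exchange the coordinates $0,\dots,j-1$ of the two paths. Only adjacent blocks interact, the paths agree in block $j$, and the terms $H_0,J_0,\dots,H_{j-1},J_{j-1}$ occur in both models. So the exchange preserves $\Omega(\mathbf i)\Omega'(\mathbf i')$ and reverses the sign of the bracket. It also preserves $j$, so it is an involution. Hence the intersecting pairs sum to zero.

There are $(M(M-1))^BM^{B'-B}$ other pairs. In each of them the two paths use different particles, and all these particles are independent. By \eqref{eq:proper}, each such term has mean $A'Z-AZ'$. The factor in \eqref{eq:Wext} completes the proof.
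\end{proof}

\subsection{Moments of the Mesh}

A family of events is \emph{negligible} if, for every $\lambda>0$, their probabilities are at most $Ce^{-\lambda r}$. A family of positive variables $Y$ is \emph{tame} if, for every $p'\geq1$, $\|Y\|_{p'}+\|1/Y\|_{p'}\le e^{Cr}$. We use the following facts.
\begin{itemize}
\item Averages and expectations of tame variables are tame. So are products of a number of them that depends only on $K$.
\item By (A1), the variables $g^\beta$ and $e^{H_j}$ are tame.
\item By the Cauchy--Schwarz inequality, a tame variable restricted to a negligible event has $L^{p'}$ norm at most $Ce^{-\lambda r}$, for all $p'$ and $\lambda$.
\item By \eqref{eq:proper}, both properties persist when the noise in a block is replaced by a particle.
\end{itemize}

\begin{lem}\label{lem:junction}
For each $\epsilon>0$, the events $\{\sum_{i=s}^t|U_{s',i}-U_{s,i}|\ge\epsilon r\}$, $s'\le s\le t$, are negligible.
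\end{lem}

\begin{proof}
Fix $\lambda$. Choose $p'\geq1$ with $p'\epsilon/2\ge\lambda+1$, and then $\eta>0$ with $C_{2p'}^{\,\eta}\le e$. Split the sum after its first $\lceil\eta r\rceil$ terms. By (A1) and the Cauchy--Schwarz and Markov inequalities, the first part is at least $\epsilon r/2$ with probability at most
$$
C_{2p'}^{\lceil\eta r\rceil}e^{-p'\epsilon r/2}\le Ce^{-\lambda r}.
$$
By (A2), the second part has $L^{p''}$ norm at most $C\rho^{\eta r}$ for every $p''$. So it is at least $\epsilon r/2$ with probability at most $C\rho^{p''\eta r}$. Take $p''$ large.
\end{proof}

Two kinds of model are evaluated on a level $l$ mesh: those of level $l$, and the level $l-1$ model of a refinement. In both, the two-block terms are bounded by $2r$. Let $H$ denote a one-block term of either kind for block $j$. For the second kind, $H-H_j$ is the level $l-1$ quantity $J_{2j}-I_{2j}$. It vanishes outside a negligible event, by Lemma \ref{lem:junction}. In both cases $e^H$ is tame.

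\begin{lem}\label{lem:weight}
For a particle $(x,w)$ put $\omega=we^{H^\theta(x)}$. Then $\omega$ is tame and $\|\omega\|_p\le Ce^{(d+2)r}\,\E[\omega]$.
\end{lem}

\begin{proof}
Let $\beta\in\Theta_l$ be within $e^{-r/K}$ of $\theta$ in every coordinate. Let $g_1,\dots,g_K$ be the functions $g^\beta$ of the $K$ pieces, and let $\overline g_i$ be the average of $g_i$ over its $L$ draws. Put
$$
z=\prod_i\E[g_i],\qquad R=H^\theta-\sum_i\log g_i .
$$
Keeping only the term $\beta$ in the definition of $\chi_a$ gives
\begin{equation}\label{eq:omega}
L^{-K}e^{H^\theta(x)}\le\omega\le|\Theta_l|^K\,e^{R(x)}\prod_i\overline g_i .
\end{equation}
Thus $\omega$ is tame.

The event $\{|R|>r\}$ is negligible. Indeed, outside a negligible event, $R$ is the sum of two parts. The first consists of $K$ sums of the kind in Lemma \ref{lem:junction}, which we apply with $\epsilon=1/(2K)$. The second consists of $Kr$ terms $U^\theta_{s,t}-U^\beta_{s,t}$. By (A2) its $L^{p'}$ norm is at most $Cre^{-r/K}$ for every $p'$, so Markov's inequality applies. It follows that $\|e^{R(x)}\|_{2p}\le Ce^r$.

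By (A1) and Jensen's inequality, $\|g_i\|_{2p}/\E[g_i]\le(C_1C_{2p})^r\le\sqrt L$. The Marcinkiewicz--Zygmund inequality then gives $\|\overline g_i\|_{2p}\le C\,\E[g_i]$. The $\overline g_i$ are independent and $|\Theta_l|^K\le Ce^{dr}$. So \eqref{eq:omega} gives $\|\omega\|_p\le Ce^{(d+1)r}z$.

Finally, by \eqref{eq:proper},
$$
\E[\omega]=\E[e^{H^\theta}]\ge e^{-r}\Big(z-\E\Big[\mathbb{I}_{\{|R|>r\}}\prod_ig_i\Big]\Big).
$$
Since $z\ge e^{-Cr}$, this is at least $e^{-r}z/2$ for all $l$ larger than a constant. For the remaining levels, tameness gives $\E[\omega]\ge z/C$.
\end{proof}

\begin{lem}\label{lem:Z}
For every mesh and model used in the algorithm, $\|\widehat Z/Z\|_p+\|Z/\widehat Z\|_p\le C$.
\end{lem}

\begin{proof}
Let $l$ be the level of the mesh. The model uses $B\le2B_{l+1}\le4e^{10r}$ blocks. Let $Z_j$ be the conditional expectation of $\widehat Z$ given the particles in blocks $0,\dots,j-1$. Then
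$$
\widehat Z/Z=\prod_{j<B}\varrho_j,\qquad \varrho_j=Z_{j+1}/Z_j .
$$

Fix $j$ and condition on blocks $0,\dots,j-1$. We have $Z_{j+1}=M^{-1}\sum_i\omega_j^i\,h(x_j^i)$, where $h$ depends on its argument only through at most two of the two-block terms. Hence $\sup h\le e^{8r}\inf h$. So $\varrho_j$ is the average of $M$ independent copies of $Y=\omega h(x)/\E[\omega h(x)]$. By Lemma \ref{lem:weight}, $Y$ is tame and $\|Y\|_p\le Ce^{(d+10)r}$. Also $\E[Y]=1$. The choice of $M$ and the Marcinkiewicz--Zygmund inequality give
$$
\|\varrho_j-1\|_p\le Ce^{-5r}.
$$

For $y\ge0$ we have $y^p\le1+p(y-1)+C\{(y-1)^2+|y-1|^p\}$. Therefore $\E[\varrho_j^p]\le1+Ce^{-10r}$. For $y>0$ we have
$$
y^{-p}\le1-p(y-1)+C(y-1)^2+y^{-p}\,\mathbb{I}_{\{y<1/2\}}.
$$
Since $Y\ge0$, we have $\E[e^{-\tau Y}]\le\exp(-\tau+\tau^2\E[Y^2]/2)$ for $\tau\geq0$. Thus
$$
\Pp(\varrho_j<1/2)\le\exp\{-M/(8\E[Y^2])\}\le\exp\{-e^{10r}/C\}.
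$$
By Jensen's inequality, $\E[\varrho_j^{-2p}]\le\E[Y^{-2p}]\le e^{Cr}$. The Cauchy--Schwarz inequality now gives $\E[\varrho_j^{-p}]\le1+Ce^{-10r}$.

These conditional bounds are deterministic. Multiplying at most $4e^{10r}$ of them proves the lemma.
\end{proof}

Let $h$ be a function of the noise in one block or in two adjacent blocks. Let $h^*$ be its largest absolute value over the particles, or pairs of particles, of a mesh. For $p'\geq1$ put $p''=\max(p',2K)$. By \eqref{eq:proper},
\begin{equation}\label{eq:transfer}
\|h^*\|_{p'}\le M^2L^{2K/p''}\|h\|_{p''}\le M^2L\,\|h\|_{p''}\lesssim\|h\|_{p''} .
\end{equation}
The exponent hidden in $\lesssim$ does not depend on $K$.

For the mesh of a move, let $\Gamma$ be one plus the maximum, over all paths, of the following quantities:
\begin{itemize}
\item $|\partial^\nu\cE|$ and $|\partial^\nu\cE'|$ for $1\le|\nu|\le k$;
\item $|\partial^\nu\phi|$ and $|\partial^\nu\phi'|$ for $|\nu|\le k$;
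\item in the likelihood case, $1/\phi$ and $1/\phi'$.
\end{itemize}
Apply \eqref{eq:transfer} and (A2) to each one-block and two-block term, and sum over the blocks. This gives $\|\Gamma\|_{p'}\lesssim1$ for every $p'$. Differentiating each path weight gives
\begin{equation}\label{eq:deriv}
|\partial^\nu\widehat Z|\le C\Gamma^{|\nu|}\widehat Z,\qquad|\partial^\nu\widehat A|\le C\Gamma^{|\nu|+1}\widehat Z,\qquad |\nu|\le k .
\end{equation}
In the likelihood case we also have $\widehat A\ge\widehat Z/\Gamma$. The same bounds hold for the primed quantities. The first bound in \eqref{eq:deriv} also holds for the sum over any fixed set of paths.

\subsection{Bounds on the Two Factors}

\begin{lem}\label{lem:W}
If $K$ is large enough, then for both moves from level $l$ and all $|\nu|\le k$,
$$
\|\partial^\nu W\|_q\lesssim\rho^{Kr}ZZ' .
$$
\end{lem}

\begin{proof}
\textbf{Extension.} Write $B=B_l$. Under either model, the normalized path weights make the indices $i_{B-1},\dots,i_0$ a Markov chain. Let $\mu$ and $\mu'$ be the two laws of $i_{B-1}$. The transition matrix from block $j+1$ to block $j$ is the same for both models. It has the form
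$$
Q_j(i,i')\propto e^{J_j(x_{j+1}^i,\,x_j^{i'})}h_j(i')
$$
for a positive vector $h_j$. Thus
$$
\frac{\widehat A'}{\widehat Z'}-\frac{\widehat A}{\widehat Z}=(\mu'-\mu)\,Q_{B-2}\cdots Q_0\,\phi .
$$
Since $|J_j|\le2r$, every row of $Q_j$ dominates $e^{-4r}h_j/\sum_ih_j(i)$. So $Q_j$ contracts the $\ell^1$ norm of row vectors with sum zero by the factor $1-e^{-4r}$.

Each entry of $\mu$, $\mu'$ and $Q_j$ is a ratio of two sums of path weights. By \eqref{eq:deriv}, its derivative of order $\nu$ is bounded by $C\Gamma^{|\nu|}$ times the entry. All derivatives of $\mu'-\mu$ have sum zero. The matrices $Q_j$ and their derivatives preserve this property.

The Leibniz rule gives at most $(B+1)^k$ terms, and in each of them at least $B-1-k$ matrices are undifferentiated. As $B\ge e^{5r}$,
$$
\Big|\partial^\nu\Big(\frac{\widehat A'}{\widehat Z'}-\frac{\widehat A}{\widehat Z}\Big)\Big|\le CB^k\,\Gamma^{k+1}(1-e^{-4r})^{B-1-k}\le CB^k\,\Gamma^{k+1}\exp(-e^r).
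$$
Now $W$ is this difference of ratios multiplied by $\widehat Z\widehat Z'$ and by $(M/(M-1))^B\le e$. Also $\exp(-e^r)\le C\rho^{Kr}$. The claim follows from \eqref{eq:deriv}, Lemma \ref{lem:Z} and H\"older's inequality.

\textbf{Refinement.} Write $B=B_{l+1}$, and use primes for the level $l+1$ terms. From the definitions, $H_j'=H_{2j}+H_{2j+1}+I_{2j}$. Hence
$$
\cE'-\cE=\sum_{j<B}(I_{2j}-J_{2j})+\sum_{j<B-1}\big\{(J_j'-I_j')+(I_j'-I_{2j+1})+(I_{2j+1}-J_{2j+1})\big\}.
$$
We claim that each difference in round brackets, and each of its derivatives of order at most $k$, has $L^{p'}$ norm at most $C\rho^{Kr}$ under the law of the noise, for every $p'$.

A difference $I-J$ and its derivatives vanish outside a negligible event, by Lemma \ref{lem:junction}. They are bounded in every $L^{p'}$ by (A2). The Cauchy--Schwarz inequality proves the claim for these terms. For the others, in terms of level $l$ blocks,
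$$
I_j'-I_{2j+1}=\sum_{t\in\text{block }2j+1}(U_{s_{2j+3},t}-U_{s_{2j+2},t})+\sum_{t\in\text{block }2j}(U_{s_{2j+3},t}-U_{s_{2j+1},t}).
$$
In every summand, both starting times precede $t$ by at least $Kr$. So (A2) proves the claim. The same bound holds for $\phi'-\phi$.

Let $\epsilon$ be the maximum of $|\partial^\nu(\cE'-\cE)|+|\partial^\nu(\phi'-\phi)|$ over all paths and all $|\nu|\le k$. By the claim and \eqref{eq:transfer}, $\|\epsilon\|_{p'}\lesssim\rho^{Kr}$ for every $p'$.

On each path, interpolate linearly between $(\phi,\cE)$ and $(\phi',\cE')$, and call the interpolants $(\phi_\tau,\cE_\tau)$. Then
$$
\phi'e^{\cE'}-\phi e^{\cE}=\int_0^1\{(\phi'-\phi)+\phi_\tau(\cE'-\cE)\}\,e^{\cE_\tau}d\tau,\qquad e^{\cE_\tau}\le e^{\cE}+e^{\cE'}.
$$
The same identity holds with $\phi=\phi'=1$. Differentiating and summing over paths gives
\begin{equation}\label{eq:close}
|\partial^\nu(\widehat A'-\widehat A)|+|\partial^\nu(\widehat Z'-\widehat Z)|\le C\,\Gamma^{k+1}\epsilon\,(\widehat Z+\widehat Z').
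\end{equation}
By \eqref{eq:Wref}, \eqref{eq:deriv} and Lemma \ref{lem:Z}, it follows that $\|\partial^\nu W\|_q\lesssim\rho^{Kr}Z(Z+Z')$.

It remains to show that $Z\le CZ'$. Taking expectations in \eqref{eq:close} gives $|Z'-Z|\le Ce^{cr}\rho^{Kr}(Z+Z')$. If $e^c\rho^K<1$, then $Z\le3Z'$ for all $l$ larger than a constant. At the remaining levels the models involve a bounded number of times. There, (A1) and Jensen's inequality bound $Z$ and $Z'$ above and below by positive constants.
\end{proof}

\begin{lem}\label{lem:Psi}
For both moves, $\E[\Psi]=\psi(A,Z,A',Z')$ and $\|\partial^\nu\Psi\|_q\lesssim1/(ZZ')$ for $|\nu|\le k$. Likewise, $\Psi_{\rm base}$ is unbiased for $f(A/Z)$ in the model $(0,B_0)$, and $\|\partial^\nu\Psi_{\rm base}\|_q\le C$.
\end{lem}

\begin{proof}
Fix $\theta$, and regard the values of $Z$ and $Z'$ at $\theta$ as constants. Let $\mathbf v$ be the vector of all derivatives of order at most $k$, at $\theta$, of
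$$
(\widehat A/Z,\ \widehat Z/Z,\ \widehat A'/Z',\ \widehat Z'/Z').
$$
Its \emph{positive coordinates} are $\widehat Z/Z$ and $\widehat Z'/Z'$, together with $\widehat A/Z$ and $\widehat A'/Z'$ in the likelihood case. Let $S(\mathbf v)$ be $1+|\mathbf v|$ plus the sum of the reciprocals of the positive coordinates. The function $S$ is convex. By \eqref{eq:deriv}, the sentence following it and Lemma \ref{lem:Z},
$$
\|S(\mathbf v)\|_{p/2}\lesssim1 .
$$

The function $\psi$ is homogeneous of degree $-1$ in each of its two pairs of arguments. So the chain rule gives $ZZ'\,\partial^\nu[\psi(\widehat V)]=\Xi(\mathbf v)$, where $\Xi$ is a fixed smooth function. From the formulae for $\psi$, the function $\Xi$ and its first two derivatives are bounded by $C$ times a power of $S$. This power depends only on $k$. The same representation holds for averages of copies of $\widehat V$, since $\mathbf v$ is linear in $\widehat V$.

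Let $\mathbf v_1$ and $\mathbf v_2$ correspond to $\overline V_1$ and $\overline V_2$, for a given $m$. By convexity, $\|S(\mathbf v_i)\|_{p/2}\lesssim1$, and $S\le S(\mathbf v_1)+S(\mathbf v_2)$ on the segment between them. The Marcinkiewicz--Zygmund inequality gives $\|\mathbf v_1-\mathbf v_2\|_{p/2}\lesssim m^{-1/2}$. In a Taylor expansion about the midpoint the first-order terms cancel. So H\"older's inequality gives
$$
\Big\|\Xi\Big(\frac{\mathbf v_1+\mathbf v_2}2\Big)-\frac{\Xi(\mathbf v_1)+\Xi(\mathbf v_2)}2\Big\|_q\lesssim\frac1m .
$$
Since $a(q-1)=q-1/2$, summing over powers of two gives
$$
\sum_mP(m)^{1-q}m^{-q}\le C\sum_mm^{-1/2}<\infty .
$$
Together with $\|\Xi(\mathbf v)\|_q\lesssim1$, this proves the moment bound.

Let $\psi_m$ be the mean of $\psi$ at an average of $m$ copies of $\widehat V$. The bracket in \eqref{eq:Psi} has mean $\psi_{2m}-\psi_m$, so $\E[\Psi]=\lim_m\psi_m$. This limit is $\psi(A,Z,A',Z')$, by the law of large numbers and the $L^q$ bound on $\Xi(\mathbf v_1)$, which is uniform in $m$.

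The proof for $\Psi_{\rm base}$ is the same, with $r=1$ and homogeneity of degree zero.
\end{proof}

\section{Proofs for Mixed Differences}\label{app:mixed}

\begin{proof}[Proof of Theorem \ref{thm:mixed}]
In \eqref{eq:interp}, $U^\theta$ is a convex combination of the $U^\alpha$. So (A1) holds by convexity.

A derivative $\partial^\nu V^\theta$ vanishes if some $\nu_i\ge2$. If $\nu$ is the indicator of $S$, it is a convex combination of the values of $\Delta_SV/\delta_S$. Hence (H) gives (A2) with the same constants. One step of the interpolated model costs $\mathcal{O}(2^k)$ steps.

Apply Theorem \ref{thm:main} with $d=k$ and $q=2$. Its constants do not depend on $\Theta$. For every seed,
$$
\sum_\alpha(-1)^{k-|\alpha|}\,\widehat\pi_n^{\theta(\alpha)}(\varphi)=\int_\Theta\partial_1\cdots\partial_k\,\widehat\pi_n^\theta(\varphi)\,d\theta .
$$
The left side has mean $\Delta\pi_n(\varphi)$. By Minkowski's inequality, the right side has $L^2$ norm at most $C\delta_1\cdots\delta_k$. The assertions follow because the $N$ copies are independent and identically distributed. The proof for $\ell_n$ is the same.
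\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:mimc}]
Let $\widehat\Delta_\alpha$ be the estimator of Theorem \ref{thm:mixed}, with $N=1$, for the cube at $\alpha$. For $\alpha=0$, use Theorem \ref{thm:main} with a dummy parameter. Then $\|\widehat\Delta_\alpha\|_2\le C\delta_\alpha$, so $\sum_\alpha\E[\widehat\Delta_\alpha]$ converges absolutely. Its partial sum over $\{0,\dots,j\}^k$ telescopes to $\pi_n^{(j,\dots,j)}(\varphi)$.

Draw $\alpha$ with probability $P_\alpha\propto\delta_\alpha/\sqrt{c_\alpha}$ and return $\widehat\Delta_\alpha/P_\alpha$. This is unbiased for $\pi_n^\infty(\varphi)$. Its second moment is at most $C\sum_\alpha\delta_\alpha^2/P_\alpha$, and its expected cost is at most $C\sum_\alpha P_\alpha c_\alpha$. Both are constant multiples of $\sum_\alpha\delta_\alpha\sqrt{c_\alpha}$. Averaging $\mathcal{O}(\varepsilon^{-2})$ independent copies completes the proof.
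\end{proof}

\section{Proofs for the Applications}\label{app:appl}

\begin{proof}[Proof of Proposition \ref{prop:contract}]
We have $\|X_{s',t}\|\le\rho_0\|X_{s',t-1}\|+\zeta_t$. So the states are bounded in every $L^p$, and
$$
\sum_{i=s}^t|U_{s',i}|\le C\Big(1+\sum_{i=s}^t\zeta_i+\sum_{s'\le i<s}\rho_0^{\,s-1-i}\zeta_i\Big).
$$
The $\zeta_i$ are independent, and $\E[e^{p\tau\zeta_i}]\le(C_p')^\tau$ for $\tau\in[0,1]$ by Jensen's inequality. This gives (A1).

For $1\le|\nu|\le k$ the chain rule gives
\begin{equation}\label{eq:chain}
\partial^\nu X_{s,t}=D_xF_t(X_{s,t-1},\xi_t)\,\partial^\nu X_{s,t-1}+R^\nu_{s,t}.
\end{equation}
Here $R^\nu_{s,t}$ is a finite sum of derivatives of $F_t$ at $X_{s,t-1}$, applied to derivatives of $X_{s,t-1}$ of order less than $|\nu|$. The noise $\xi_t$ is independent of $X_{s,t-1}$. So condition 1, H\"older's inequality and induction on $|\nu|$ bound $R^\nu_{s,t}$ in every $L^p$, uniformly. By condition 2 and \eqref{eq:chain}, the same is true of $\partial^\nu X_{s,t}$.

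Choose $\rho_0<\rho_1<\dots<\rho_k=\rho$. We show by induction on $|\nu|$ that, for every $p$,
$$
\|\partial^\nu(X_{s,t}-X_{s',t})\|_p\le C\rho_{|\nu|}^{\,t-s}.
$$
For $\nu=0$ this follows from condition 2. For $|\nu|\ge1$, subtract the two versions of \eqref{eq:chain}. The result is $D_xF_t(X_{s,t-1},\xi_t)\,\partial^\nu(X_{s,t-1}-X_{s',t-1})$ plus a remainder.

Each term of the remainder contains either a difference of lower-order derivatives of the two states, or the difference of a derivative of $F_t$ between the two states. Write the latter as an integral along the segment joining them, and use condition 1. By the induction hypothesis and H\"older's inequality, the remainder has $L^p$ norm at most $C\rho_{|\nu|-1}^{\,t-s}$. Iterating the recursion, which contracts by $\rho_0$, proves the claim.

The same chain rule and integral formula, applied once to $u_t$ and $v_t$, give (A2).
\end{proof}

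\begin{proof}[Proof of Theorem \ref{thm:mle}]
Put $e=\cL_T^N-\cL_T$. Given the data, $N\partial^\nu e(\theta)$ is a sum of $NT$ independent centred variables that are bounded in $L^q$. By the Marcinkiewicz--Zygmund inequality, $\|\partial^\nu e(\theta)\|_q\le C\sqrt{T/N}$ for $|\nu|\le3$. Since $q>d$, the Sobolev embedding $W^{1,q}(\Theta)\subset C(\Theta)$ gives
\begin{equation}\label{eq:sup}
\Big\|\max_{|\nu|\le2}\,\sup_{\theta\in\Theta}|\partial^\nu e(\theta)|\Big\|_q\le C\sqrt{T/N}.
\end{equation}
Hence $\cL_T^N$ also satisfies (B2). Both maximizers therefore converge to $\theta_*$ in probability, and both are interior with probability tending to one.

On that event, $\nabla\cL_T^N(\widehat\theta_T^N)=0$ and $\nabla\cL_T^N(\widehat\theta_T)=\nabla e(\widehat\theta_T)$. Integrate $\nabla^2\cL_T^N$ between the two maximizers, and use \eqref{eq:sup} to replace $\nabla e(\widehat\theta_T)$ by $\nabla e(\theta_*)$. This gives
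\begin{equation}\label{eq:expand}
\sqrt{NT}\,(\widehat\theta_T^N-\widehat\theta_T)=\cI^{-1}\sqrt{N/T}\,\nabla e(\theta_*)+o_{\Pp}(1).
\end{equation}

Let $\Sigma_n$ be the covariance of $\nabla\widehat\ell_n^{\,\theta_*}$ given the data. Let $\Sigma_n^{(j)}$ be the same covariance when the second term of \eqref{eq:dcpf} is discarded for $l>j$. The series in the proof of Theorem \ref{thm:main} shows that $\Sigma_n^{(j)}\to\Sigma_n$ as $j\to\infty$, uniformly in $n$ and in the data.

For fixed $j$, the modified estimator reads only $Y_{n-m},\dots,Y_n$, for some $m=m(j)$. By (B1), for $n\ge m$ the matrix $\Sigma_n^{(j)}$ is a fixed bounded function of these observations. Apply the ergodic theorem and let $j\to\infty$. It follows that $T^{-1}\sum_{n<T}\Sigma_n$ converges almost surely to a deterministic matrix $\Sigma$.

Since $q>2$, Lyapunov's CLT gives $\sqrt{N/T}\,\nabla e(\theta_*)\Rightarrow\mathcal{N}_d(0,\Sigma)$, conditionally on almost every data sequence. With \eqref{eq:expand}, this proves the first assertion. The conditional limit does not depend on the data. So the convergence holds jointly with that of $\sqrt T(\widehat\theta_T-\theta_*)$, and the two limits are independent. This proves the remaining assertions.
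\end{proof}

\end{document}
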